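# Tempered expectation propagation converges in Õ(√d) sweeps, and its fixed point is unique for sites of every dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Expectation propagation (EP) is a standard way to approximate a Bayesian posterior by a Gaussian, yet its iterations can diverge even on log-concave models. We analyze EP in a local norm, as one analyzes an affine-invariant damped Newton method. For generalized linear models with $n$ log-concave sites in dimension $d$, we prove that the usual damped update, run along a geometric temperature schedule, converges in $\tilde O(\sqrt d)$ sweeps. The dependence on $n$ is polylogarithmic, and the dependence on the accuracy and the scale of the data is logarithmic. No smoothness is assumed, and hard constraints are allowed. We also prove that the fixed point is unique for log-concave sites of every dimension with full covariance matrices. This settles the matrix form of a conjecture of Dehaene and Barthelmé.

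## 1 Introduction

Gaussian approximations have been a basic tool of Bayesian computation since Laplace. Expectation propagation (Minka, 2001) is among the most accurate of them. It is a default method for Gaussian process classification (Rasmussen and Williams, 2006), where each likelihood factor, or *site*, depends on one scalar. It is also used for distributed inference (Vehtari et al., 2020), where a site is a whole data shard and depends on every parameter.

### 1.1 Expectation propagation: benefits and limitations

An EP step only needs the mean and covariance of one site multiplied by a Gaussian. Two questions about this simple iteration have persisted for log-concave models.

The first is whether its output is well defined. Dehaene and Barthelmé (2015, Section 1.4) conjectured that the fixed point is unique.

The second is whether the fixed point can be reached, and how fast. Rasmussen and Williams (2006, Section 3.6) record a conjecture that EP always converges. Dehaene and Barthelmé (2018) showed that EP behaves like Newton's method in the large-data limit and can likewise diverge from a poor start. They found invariant regions containing a fixed point, but could not prove convergence inside them. Double-loop algorithms (Heskes and Zoeter, 2002; Opper and Winther, 2005; Seeger and Nickisch, 2011) reach some stationary point of the EP energy, with no rate. Affine-invariant rates were recently obtained for Gaussian variational inference (arXiv:2612.16109), which has a different objective and a different solution.

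### 1.2 Towards a globally convergent EP

Our starting point is the treatment of Newton's method by Hanzely (2023, Chapters 5 and 6). There, distances are measured in the Hessian norm of the current point, and the Hessian is assumed Lipschitz in that norm. Under this *semi-strong self-concordance*, simple damping gives affine-invariant guarantees and local rates free of the condition number.

We construct a local norm for EP in which the analogous property holds automatically, for all log-concave scalar sites. We also borrow the device of Hanzely (2023, Chapter 3) of reading a heuristic update as the gradient of an envelope function. Our temperature schedule follows annealing for convex optimization (Kalai and Vempala, 2006), and our weights play the role of those of Lee and Sidford (2014).

## 2 Contributions

- **Fast global convergence.** With tempering, the unmodified damped EP update converges in $\tilde O(\sqrt d)$ sweeps on every log-concave generalized linear model (Theorem 3). We know of no published global rate for this update.
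- **Local rate free of conditioning.** On these models, damping $1/\mathrm{polylog}(n)$ always gives local linear convergence, at a rate depending only on $\log n$ (Theorem 2).
- **Uniqueness for matrix-valued sites.** The EP energy is geodesically convex for sites of any dimension (Theorem 1). The new ingredient is a sharp variance inequality for nonsymmetric matrices (Lemma 1).
- **Optimization.** At low temperature, EP minimizes any ridge-regularized convex generalized linear model in $\tilde O(\sqrt d)$ sweeps (Corollary 2). This is the iteration count that Lee and Sidford (2014) obtained for linear programs.

| Method | Sites | Global convergence | Unique limit | Rate |
|---|---|---|---|---|
| EP (Minka, 2001) | any | ✗ | conjectured | none |
| Double loop (Opper and Winther, 2005) | any | ✓ | not shown | none |
| Double loop (**Corollary 1**) | any | ✓ | ✓ | linear, model-dependent |
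| Tempered EP (**Theorem 3**) | scalar | ✓ | ✓ | $\tilde O(\sqrt d)$ sweeps |

### 2.1 Inference problem & notation

We approximate $\pi\propto e^{-f}$, where
$$f(x)=\tfrac12|x|^2+\sum_{i=1}^nV_i(A_ix),\qquad x\in\mathbb R^d,$$
and each $A_i\in\mathbb R^{k_i\times d}$ has full row rank. Any nondegenerate Gaussian prior takes this form after an affine change of variables.

**Assumption 1.** Each $V_i:\mathbb R^{k_i}\to\mathbb R\cup\{+\infty\}$ is closed and convex. Some $x$ satisfies $A_ix\in\operatorname{int}\operatorname{dom}V_i$ for all $i$.

We define EP for the targets $\exp(-W-\beta\sum_iV_i)$, where $\beta>0$ and $W$ is a quadratic with Hessian $\gamma I\succ0$. EP keeps one quadratic $\lambda_i$ per site, up to an additive constant, and sets
$$q_\lambda(x)\propto\exp\Big(-W(x)-\beta\sum_i\lambda_i(A_ix)\Big).$$
Let $q_i$ be the law of $A_ix$ under $q_\lambda$. The *cavity* is $q_ie^{\beta\lambda_i}$, and the *tilted law* is $p_i\propto q_ie^{\beta\lambda_i-\beta V_i}$. Write $\mathcal N[p]$ for the Gaussian with the mean and covariance of $p$. The EP map $R$ and one damped parallel *sweep* are defined by
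$$q_i\,e^{\beta\lambda_i-\beta R_i(\lambda)}\propto\mathcal N[p_i],\qquad \lambda\leftarrow(1-\alpha)\lambda+\alpha R(\lambda).\tag{1}$$

The map is defined, and smooth in $(\lambda,W,\beta)$, wherever $q_\lambda$ and all cavities are proper Gaussians. This holds when every $\lambda_i$ is convex. Each $R_i(\lambda)$ is convex by Fact 1 in the appendix, so sweeps preserve convexity.

A density $p$ is *$c$-strongly log-concave* if $p(s)e^{\langle s,cs\rangle/2}$ is log-concave. The letter $K$ denotes absolute constants, and $u\lesssim v$ means $u\le(2+\log n)^Kv$.

## 3 Algorithm

### 3.1 Tempered EP

The algorithm and Sections 3.2, 4.2 and 4.3 concern scalar sites.

**Assumption 2.** We have $A_ix=\langle a_i,x\rangle$ with $|a_i|=1$. We know $x^0$, $r\in(0,1]$ and $B\ge1$ such that $f(x^0)-\min f\le B$ and
$$|V_i(s)-V_i(\langle a_i,x^0\rangle)|\le B\quad\text{whenever }|s-\langle a_i,x^0\rangle|\le r.$$

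Such constants always exist under Assumption 1. For probit or logistic regression with features of norm at most $D\ge1$, take $x^0=0$, $r=1/D$ and $B=O(n)$.

For $\gamma\ge\beta$, we run EP with
$$W(x)=\tfrac{\gamma-\beta}2|x-x^0|^2+\tfrac\beta2|x|^2 .$$
Put $\Lambda=(2+\log n)^{K_0}$ for a sufficiently large absolute constant $K_0$. The factors hidden in $\lesssim$ do not depend on $K_0$.

> **Algorithm 1: Tempered EP**
>
> 1. Set $\alpha=1/\Lambda$, $\eta=1/(\Lambda\sqrt d)$, $\lambda=0$, $\beta=1/B$ and $\gamma=\gamma_0:=\Lambda n^2d/r^2$.
> 2. **Widening.** While $\gamma>\beta$: set $\gamma\leftarrow\max\{\beta,e^{-\eta}\gamma\}$ and do $\lceil\Lambda^2\rceil$ sweeps (1).
> 3. **Cooling.** While $\beta<1$: set $\gamma=\beta\leftarrow\min\{1,e^\eta\beta\}$ and do $\lceil\Lambda^2\rceil$ sweeps.
> 4. Continue sweeping at $\gamma=\beta=1$.

A sweep costs $O(nd^2+d^3)$ operations and the means and variances of $n$ univariate densities. We assume that these are computed exactly.

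### 3.2 Geometric properties: the local norm

Let $\lambda^*$ be a fixed point, with $q_{\lambda^*}=\mathcal N(m,LL^\top)$ and marginals $\mathcal N(\mu_i,\sigma_i^2)$. Define
$$e_i=\frac{L^\top a_i}{\sigma_i},\qquad z_i=\frac{s-\mu_i}{\sigma_i},\qquad\rho_i=\beta\sigma_i^2(\lambda_i^*)'',\qquad w_i=\rho_i+\frac1n .$$
The $e_i$ are unit vectors, and $\rho_i\in[0,1)$ is the leverage of site $i$. The formula for the precision of $q_{\lambda^*}$ gives
$$\gamma L^\top L+\sum_i\rho_ie_ie_i^\top=I,\qquad\text{hence}\qquad\sum_i\rho_i\le d.\tag{2}$$

Let $\phi(z)=\big(z,(z^2-1)/\sqrt2\big)$. We give $\lambda-\lambda^*$ coordinates $\xi_i\in\mathbb R^2$ and a **local norm** by
$$-\beta(\lambda_i-\lambda_i^*)=\langle\xi_i,\phi(z_i)\rangle+\text{const},\qquad\|\lambda-\lambda^*\|^2=\|\xi\|^2=\sum_i\frac{|\xi_i|^2}{w_i}.$$
This norm does not depend on the choice of basis.

For a pair $\theta=(b,X)$ of a vector and a symmetric matrix, let $|\theta|^2=|b|^2+\|X\|_F^2$ and $P_i\theta=(\langle e_i,b\rangle,\langle e_i,Xe_i\rangle)$. In the variable $y=L^{-1}(x-m)$,
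$$q_\lambda\propto q_{\lambda^*}\exp\big(\langle b,y\rangle+\langle y,Xy\rangle/\sqrt2\big),\qquad(b,X)=\theta(\xi):=\sum_iP_i^\top\xi_i .$$
Since $|P_i\theta|^2\le\langle e_i,b\rangle^2+|Xe_i|^2$, any weights $t_i\ge0$ satisfy
$$\sum_it_i|P_i\theta|^2\le\Big\|\sum_it_ie_ie_i^\top\Big\|_{op}|\theta|^2.\tag{3}$$
By (2), (3) and duality,
$$\sum_iw_i|P_i\theta|^2\le2|\theta|^2,\qquad|\theta(\xi)|^2\le2\|\xi\|^2.\tag{4}$$

## 4 Main results

All proofs are in the appendix.

### 4.1 Uniqueness for sites of every dimension

**Lemma 1 (Variance inequality).** Let $s$ be centered and $I$-strongly log-concave on $\mathbb R^k$, with covariance $\Sigma$. For every vector $b$ and every square matrix $N$, symmetric or not,
$$\operatorname{Var}\langle s,Ns+b\rangle\le|b|^2+2\operatorname{tr}(N\Sigma N^\top).$$
If $k=1$, the factor $2$ can be replaced by $1+\sqrt\Sigma$.

Equality holds for the standard Gaussian and symmetric $N$. The symmetric case is essentially the inequality behind the (B) theorem of Cordero-Erausquin, Fradelizi and Maurey (2004).

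That case is enough for uniqueness with scalar sites. With matrix-valued sites, the cavity precision need not commute with a perturbation of the covariance. Symmetrizing $N$ then loses the factor $(c_j+c_l)^2/(4c_jc_l)$, where $c_j,c_l$ are eigenvalues of the cavity precision in standardized coordinates. We avoid this loss by combining a moment-map Stein kernel with a metric adapted to $N$. Letwin (2026) used such a combination for symmetric forms of isotropic measures.

For a site $V$, a vector $\mu$ and a matrix $S\succ0$, define the envelope
$$F(\mu,S)=\sup_{h,\;c\succeq0}\Big\{\langle h,\mu\rangle-\tfrac12\operatorname{tr}\big(c(S+\mu\mu^\top)\big)-\log\!\int e^{-V(s)+\langle h,s\rangle-\langle s,cs\rangle/2}ds\Big\}.\tag{5}$$
Put $G=F+\frac12\log\det(2\pi eS)$. The EP energy of $q=\mathcal N(m,\Sigma)$ is
$$\Phi(q)=\mathrm{KL}\big(q\,\|\,\mathcal N(0,I)\big)+\sum_iG_i(A_im,A_i\Sigma A_i^\top).$$

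A *geodesic* is a curve $t\mapsto(m+tb,\,Le^{tX}L^\top)$ with $X$ symmetric. Any two Gaussians are joined by one over $t\in[0,1]$, and its squared length is $|b|^2+\|X\|_F^2$.

**Lemma 2.** We have $G=+\infty$ unless $\mu\in\operatorname{int}\operatorname{dom}V$. For such $\mu$, the supremum (5) has a unique maximizer $(h,c)$, and $G$ is $C^1$ with
$$\nabla_\mu G=h-c\mu,\qquad\nabla_SG=\tfrac12(S^{-1}-c)\succeq0.$$
Moreover, $G$ is convex along geodesics.

**Theorem 1.** Under Assumption 1, $\Phi$ is strictly convex along geodesics in its domain. EP has exactly one fixed point $\lambda^*$, and $q^*=q_{\lambda^*}$ is the minimizer of $\Phi$.

By an affine change of variables, existence and uniqueness hold for every $(W,\beta)$.

**Corollary 1.** From any Gaussian $q^0$ of finite energy, the iterates
$$q^{k+1}=\arg\min_q\Big\{\Phi(q)+\sum_i\mathrm{KL}(q_i\|q_i^k)\Big\}$$
converge linearly to $q^*$.

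Each step is a convex program in the first two moments of $q$. This is the primal form of the double-loop method, with cavity precisions restricted to be positive semidefinite.

### 4.2 Local convergence

We return to scalar sites. In the variable $z_i$, the tilted law at the fixed point has mean $0$ and variance $1$, and is $(1-\rho_i)$-strongly log-concave. The next lemma says that it deviates from the standard normal density $\mathsf n$ only in proportion to its leverage.

**Lemma 3 (One site).** Let $p$ be a $c$-strongly log-concave density on $\mathbb R$ with mean $0$, variance $1$ and $c>0$. Put $\rho=1-c$, $w=\rho+1/n$ and $C=\operatorname{Cov}_p(\phi)$. Then:

- (a) $\int(1+z^6)|p-\mathsf n|\lesssim w$.
- (b) $I/K\preceq C\preceq KI$, $\ \|C-I\|_{op}\lesssim w$, and $\big|\mathbb E_p[\phi\log p]+(0,1/\sqrt2)\big|\lesssim w$.
- (c) $C^{-1}\succeq(c+\delta\rho^2/w)I$, where $\delta\in(0,1]$ depends only on $n$ and $\delta\gtrsim1$.

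Let $C_i$ be this matrix for site $i$, and define
$$(J\xi)_i=(C_i-I)P_i\theta(\xi)-C_i\xi_i .$$
The next lemma is our counterpart of semi-strong self-concordance.

**Lemma 4 (Smoothness in the local norm).** We have $R'(\lambda^*)=I+J$ and $\|J\|\lesssim1$. There is $\varepsilon_0\gtrsim1$ such that every $\lambda$ with proper cavities and $\|\xi\|\le\varepsilon_0$ satisfies
$$\|R(\lambda)-\lambda-J\xi\|\lesssim\|\xi\|^2 .$$

The operator $J$ need not be normal, so we control its resolvent.

**Lemma 5.** There is $\delta_1\gtrsim1$ such that $\|(\zeta-J)^{-1}\|\lesssim1$ whenever $\operatorname{Re}\zeta\ge-\delta_1$.

**Theorem 2 (Local rate).** There is $\Gamma$ with $1\le\Gamma\lesssim1$ such that the following holds for all scalar sites satisfying Assumption 1. If $\alpha\le1/\Gamma$, the $\lambda_i^0$ are convex and $\|\lambda^0-\lambda^*\|\le1/\Gamma$, then the sweeps (1) satisfy
$$\|\lambda^k-\lambda^*\|\le\Gamma e^{-\alpha k/\Gamma}\|\lambda^0-\lambda^*\|.$$

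### 4.3 Global convergence

We first locate the EP mean, and then bound the speed of the fixed point along the schedule.

**Lemma 6.** At the fixed point, put $h_i=\beta(\lambda_i^*)'(\mu_i)$. For all $s$,
$$\beta V_i(s)\ge\beta V_i(\mu_i)+h_i(s-\mu_i)-\rho_i.\tag{6}$$
Consequently $\gamma|m-x^0|^2\le2(\beta B+d)$. If $\gamma=\beta$, then $f(m)-\min f\le d/\beta$.

**Lemma 7.** Parametrize widening by $\omega=\log\gamma$ and cooling by $\omega=\log\beta$. In each phase the fixed point is differentiable in $\omega$. For every fixed nonzero tuple $\Delta$ of quadratics,
$$\Big\|\frac{d\lambda^*}{d\omega}\Big\|_\omega\lesssim\sqrt d,\qquad\Big|\frac d{d\omega}\log\|\Delta\|_\omega\Big|\lesssim\sqrt d,$$
where $\|\cdot\|_\omega$ is the local norm at the current fixed point.

**Theorem 3 (Global rate).** Under Assumptions 1 and 2, for $\varepsilon\in(0,1)$, Algorithm 1 reaches $\mathrm{KL}(q_\lambda\|q^*)\le\varepsilon$ within
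$$\Lambda^{O(1)}\Big(\sqrt d\,\log\frac{2dB}r+\log\frac1\varepsilon\Big)\quad\text{sweeps.}$$

**Corollary 2.** If cooling continues to $\beta=(d+1)/\varepsilon$, then the mean $m'$ of $q_\lambda$ satisfies $f(m')-\min f\le\varepsilon$ after $\Lambda^{O(1)}\sqrt d\,\log\frac{2dB}{r\varepsilon}$ sweeps in total.

## 5 Conclusion

On log-concave models, EP has a unique answer. For generalized linear models, damping and tempering suffice to compute it, at the iteration count of interior-point methods.

Our sweep bound covers only scalar sites with exact moments, and we have not optimized the powers of $\log n$. For matrix-valued sites, the rate we prove depends on the model. We make no claim about untempered EP from an arbitrary start.

## Appendix: Proofs

### A.1 Basic facts

**Fact 1** (Fathi, 2019, Theorem 2.3 and Corollary 2.4). A centered $I$-strongly log-concave $s$ has a symmetric Stein kernel $T(s)$ with $0\preceq T\preceq I$. That is, $\mathbb E\langle s,\psi\rangle=\mathbb E\operatorname{tr}(T\,D\psi)$ for Lipschitz vector fields $\psi$. In particular, $\operatorname{Cov}(s)=\mathbb ET\preceq I$.

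**Fact 2** (Cordero-Erausquin et al., 2004). Let $e^{-U}$ be a probability density with $U$ smooth, and put $\partial^*\psi=\langle\nabla U,\psi\rangle-\operatorname{div}\psi$. The functions $\partial^*\nabla u$ with $u\in C_c^\infty$ are dense in mean-zero $L^2$. By a linear change of variables, so are the functions $\partial^*(M\nabla u)$ for any fixed $M\succ0$. For $\psi\in C_c^\infty$, integration by parts gives
$$\mathbb E[g\,\partial^*\psi]=\mathbb E\langle\nabla g,\psi\rangle,\qquad\mathbb E(\partial^*\psi)^2=\mathbb E\operatorname{tr}\big((D\psi)^2\big)+\mathbb E\langle\nabla^2U\psi,\psi\rangle .$$

**Fact 3** (Klartag, 2023, Theorem 1.3 and Corollary 5.2). An $I$-strongly log-concave $s$ has Poincaré constant at most $\|\operatorname{Cov}(s)\|_{op}^{1/2}$. For an independent standard Gaussian $s'$, the vector $(s+\epsilon s')/\sqrt{1+\epsilon^2}$ is again $I$-strongly log-concave.

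**Fact 4** (Lovász and Vempala, 2007, Section 5). A log-concave density on $\mathbb R$ with mean $0$ and variance $1$ is at most $1$ everywhere and at least $1/K$ on $[-1/K,1/K]$. It satisfies $\mathbb P(|z|>t)\le e^{1-t}$.

**Fact 5** (Cacoullos et al., 1994). If such a density $p$ has Stein kernel $T$, then $\int|p-\mathsf n|\le4\,\mathbb E|T-1|$.

**Fact 6** (Ando, 1979). The geodesic midpoint $\#$ satisfies $A(\Sigma_0\#\Sigma_1)A^\top\preceq(A\Sigma_0A^\top)\#(A\Sigma_1A^\top)$.

### A.2 Proof of Lemma 1

By Fact 3 and convergence of moments, we may assume that the density is $e^{-U}$ with $U$ smooth and $\nabla^2U\succeq I$. By continuity, we may assume that $N$ is invertible. Put $g=\langle s,Ns+b\rangle$ and $M=(N^\top N)^{-1}$.

By Fact 2, $\operatorname{Var}g$ is the supremum of $2\mathbb E[g\,\partial^*\psi]-\mathbb E(\partial^*\psi)^2$ over $\psi=M\nabla u$. Since $\nabla g=(Ns+b)+N^\top s$, this quantity is at most
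$$\mathbb E\big[2\langle Ns+b,\psi\rangle-|\psi|^2\big]+\mathbb E\big[2\langle s,N\psi\rangle-\operatorname{tr}((D\psi)^2)\big].$$
The first expectation is at most $\mathbb E|Ns+b|^2=|b|^2+\operatorname{tr}(N\Sigma N^\top)$.

For the second, note that $H=M^{1/2}\nabla^2u\,M^{1/2}$ is symmetric, $O=NM^{1/2}$ is orthogonal, and $D\psi=M^{1/2}HM^{-1/2}$. By Fact 1, the second expectation equals
$$\mathbb E\big[2\operatorname{tr}(M^{-1/2}TOH)-\|H\|_F^2\big]\le\mathbb E\|M^{-1/2}T\|_F^2=\mathbb E\operatorname{tr}(NT^2N^\top).$$
Since $T^2\preceq T$ and $\mathbb ET=\Sigma$, this is at most $\operatorname{tr}(N\Sigma N^\top)$.

If $k=1$, Fact 3 gives $(\mathbb Es\psi)^2\le\Sigma\operatorname{Var}\psi\le\Sigma^{3/2}\,\mathbb E\psi'^2$. The second expectation is then at most $N^2\Sigma^{3/2}$. ∎

Applying the lemma to $c^{1/2}s$ gives, for centered $c$-strongly log-concave $s$ and any matrix $Y$,
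$$\operatorname{Var}\langle cs,Ys+b\rangle\le\langle b,cb\rangle+2\operatorname{tr}\big(cY\operatorname{Cov}(s)Y^\top\big).\tag{7}$$

### A.3 Proof of Lemma 2

**Domain.** If $\mu\notin\operatorname{int}\operatorname{dom}V$, choose $v\ne0$ with $\langle v,s-\mu\rangle\le0$ on $\operatorname{dom}V$. Taking $c=I$ and $h=tv$ with $t\to\infty$ gives $F=+\infty$.

Now let $\mu\in\operatorname{int}\operatorname{dom}V$. For $\epsilon>0$, define $F_\epsilon$ by adding $\frac\epsilon2\log\det c$ inside (5), and put $F_0=F$. Apply Jensen's inequality to the integral, using the uniform law on a small ball around $\mu$ whose covariance is $\preceq S/2$. This bounds the expression in (5) by $\text{const}-\frac14\operatorname{tr}(cS)$, so $F_\epsilon$ is finite.

As a function of $(\mu,S+\mu\mu^\top)$, each $F_\epsilon$ is the conjugate of a closed, strictly convex function, and it is finite on an open set. Hence the maximizer exists and is unique, and $F_\epsilon$ is $C^1$ with $\nabla_\mu F_\epsilon=h-c\mu$ and $\nabla_SF_\epsilon=-c/2$.

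**Convexity for $\epsilon>0$.** Here the maximizer has $c\succ0$, so $F_\epsilon$ is smooth. The optimality conditions say that $p\propto e^{-V+\langle h,s\rangle-\langle s,cs\rangle/2}$ has mean $\mu$ and
$$S=\operatorname{Cov}(p)+\epsilon c^{-1}\preceq(1+\epsilon)c^{-1}.\tag{8}$$

An affine change of $s$ preserves geodesics and changes $F_\epsilon$ by a constant. It therefore suffices to consider the geodesic $(tb,e^{tX})$ at $t=0$. Put $E=\langle b,cb\rangle+\frac12\operatorname{tr}(cX^2)$.

In the variables $(\mu,S+\mu\mu^\top)$, this curve has velocity $(b,X)$ and acceleration $(0,X^2+2bb^\top)$. The acceleration contributes $-E$ to the second derivative of $F_\epsilon$.

The Hessian of a conjugate is the inverse of the Hessian $\mathcal H$ of the original function, and $\langle v,\mathcal H^{-1}v\rangle\ge2\langle v,u\rangle-\langle u,\mathcal Hu\rangle$ for every $u$. Choose the direction $u$ that changes the exponent of $p$ by
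$$g(s)=\langle cs,\,b+Xs/2\rangle .$$
Its pairing with the velocity is $E$. Up to a constant, $-\frac12\log\det c$ is the log-partition function of $\mathcal N(0,c^{-1})$. Therefore (7) and (8) give
$$\langle u,\mathcal Hu\rangle=\operatorname{Var}_pg+\epsilon\operatorname{Var}_{\mathcal N(0,c^{-1})}\langle cs,Xs/2\rangle\le\langle b,cb\rangle+\tfrac12\operatorname{tr}\big(cX(\operatorname{Cov}(p)+\epsilon c^{-1})X\big)=E .$$
The velocity thus contributes at least $E$, and the second derivative is nonnegative.

**The limit.** Restricting (5) to $c\succ0$ does not change the supremum, so $\liminf_{\epsilon\to0}F_\epsilon\ge F$. The inequality $\log\det c\le\operatorname{tr}(cS)-\log\det S$ gives $F_\epsilon(\mu,S)\le F(\mu,(1-\epsilon)S)+O(\epsilon)$. Hence $F_\epsilon\to F$ pointwise. Since $\log\det$ is affine along geodesics, $G$ is convex along them.

By (8), $F_\epsilon+\frac{1+\epsilon}2\log\det S$ is nondecreasing in $S$. Letting $\epsilon\to0$ shows that $G$ is nondecreasing in $S$, so $\nabla_SG\succeq0$. ∎

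### A.4 Proof of Theorem 1 and Corollary 1

**Convexity.** Each $G_i$ is geodesically convex and nondecreasing in $S$. By Fact 6, $G_i(A_im,A_i\Sigma A_i^\top)$ is midpoint convex along geodesics, hence convex by continuity. The KL term has second derivative
$$|b|^2+\tfrac12\operatorname{tr}(LX^2e^{tX}L^\top)\ge|b|^2+\tfrac12\lambda_{\min}(\Sigma_t)\|X\|_F^2,\qquad\Sigma_t=Le^{tX}L^\top.\tag{9}$$
So $\Phi$ is strictly convex along geodesics.

**Existence of a minimizer.** Let $\ell\le V$ be affine. The choice $c=S^{-1}$, $h=\nabla\ell+S^{-1}\mu$ in (5) gives $G(\mu,S)\ge\ell(\mu)$. Also $\Phi$ is lower semicontinuous, so its sublevel sets are compact. By Assumption 1 and Lemma 2, its domain is open and nonempty. Thus $\Phi$ has a minimizer, which is its only stationary point.

**Stationary points are fixed points.** Put $\mu_i=A_im$ and $S_i=A_i\Sigma A_i^\top$, and let $(h_i,c_i)$ be the maximizers in (5). Define $\tau_i=S_i^{-1}-c_i\succeq0$ and $\nu_i=S_i^{-1}\mu_i-h_i$. By Lemma 2, stationarity is equivalent to
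$$\Sigma^{-1}=I+\sum_iA_i^\top\tau_iA_i,\qquad\Sigma^{-1}m=\sum_iA_i^\top\nu_i .$$
This says that $q=q_\lambda$ for the convex quadratics $\lambda_i(s)=\frac12\langle s,\tau_is\rangle-\langle\nu_i,s\rangle$. Their cavities are proper and have parameters $(h_i,c_i)$, so $c_i\succ0$. The optimality conditions in (5) then say that $p_i$ has mean $\mu_i$ and covariance $S_i$. Hence $R(\lambda)=\lambda$.

Conversely, the cavities of any fixed point satisfy these optimality conditions, so they are the maximizers in (5). The displayed equations follow, and $q_\lambda$ is the stationary point. The maximizers then determine $\lambda$. ∎

**Proof of Corollary 1.** The set $\{\Phi\le\Phi(q^0)\}$ is compact and geodesically convex, and it contains all iterates. By (9) and compactness, there is $\kappa\ge1$ such that on this set
$$\operatorname{dist}(q,q^*)^2\le\kappa\big(\Phi(q)-\Phi(q^*)\big),\qquad\mathrm{KL}(q\|q')\le\kappa\operatorname{dist}(q,q')^2,$$
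where $\operatorname{dist}$ is geodesic length.

Let $D_k=\Phi(q^k)-\Phi(q^*)$. Compare $q^{k+1}$ with the point at fraction $t$ of the geodesic from $q^k$ to $q^*$. Since $\mathrm{KL}(q_i\|q_i^k)\le\mathrm{KL}(q\|q^k)$, we get $D_{k+1}\le(1-t+n\kappa^2t^2)D_k$. Take $t=1/(2n\kappa^2)$. ∎

### A.5 Proof of Lemma 3

**(a)** By Fact 1, $0\le T\le1/c$ and $\mathbb ET=1$. Thus $T-1\le\rho T$, and $\mathbb E|T-1|=2\mathbb E(T-1)_+\le2\rho$. Fact 5 gives $\int|p-\mathsf n|\le8\rho$, which handles the range $|z|\le K(2+\log n)$. By Fact 4, the remaining range contributes at most $1/n$.

**(b)** The bound $C\preceq KI$ follows from Fact 4. For a unit vector $v$, the set $\{|z|\le2:|\langle v,\phi(z)\rangle|\le t\}$ has length at most $K\sqrt t$. Since $p\le1$, $\mathbb P(|z|\le2)\ge3/4$ and $\mathbb E_p\phi=0$, we get $C\succeq I/K$. The bound on $C-I$ follows from (a).

Next,
$$\mathbb E_p[\phi\log p]+(0,1/\sqrt2)=\mathbb E_p\big[\phi\log(p/\mathsf n)\big]-(C-I)(0,1/\sqrt2).$$
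We have $x|\log x|\le|x-1|\,(1+(\log x)_+)$ for $x\ge0$, and $\log(p/\mathsf n)\le1+z^2/2$ because $p\le1$. Hence $p\,|\log(p/\mathsf n)|\le(2+z^2/2)|p-\mathsf n|$, and (a) applies.

**(c)** Put $Q=C^{-1}-cI$. If $c\le1/(2K)$, with $K$ from (b), then $Q\succeq I/(2K)$ and we are done.

Otherwise, apply the scalar case of Lemma 1 to $\sqrt c\,z$. It gives $C\preceq\operatorname{diag}\big(\frac1c,\frac{1+\sqrt c}{2c}\big)$, and therefore
$$Q\succeq\operatorname{diag}\Big(0,\frac{c\rho}{(1+\sqrt c)^2}\Big).$$
This settles the case $\rho=0$, and shows that $\langle v,Qv\rangle\gtrsim\rho v_2^2$.

We also have $Q_{11}\ge1/C_{11}-c=\rho$, and $Q_{22}\lesssim w$ by (b). Since $Q\succeq0$,
$$\rho v_1^2\le Q_{11}v_1^2\le2\langle v,Qv\rangle+2Q_{22}v_2^2\lesssim\frac w\rho\langle v,Qv\rangle .$$
The bounds on $v_1$ and $v_2$ together give $\langle v,Qv\rangle\gtrsim(\rho^2/w)|v|^2$. ∎

### A.6 Proof of Lemma 4

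**One site.** Take $p$ as in Lemma 3. For $\kappa\in\mathbb R^2$ with $c-\sqrt2\kappa_2>0$, define $\Xi(\kappa)$ by
$$\mathcal N\big[p\,e^{\langle\kappa,\phi\rangle}\big]\propto\mathsf n\,e^{\langle\kappa+\Xi(\kappa),\phi\rangle}.$$
Then $\Xi(0)=0$ and $\Xi'(0)=C-I$. We claim that for $|\kappa|$ below a threshold $\gtrsim1$,
$$|\Xi(\kappa)-(C-I)\kappa|\lesssim w|\kappa|^2.\tag{10}$$

For $t\in[0,1]$, the law $p_t\propto pe^{t\langle\kappa,\phi\rangle}$ is $c_t$-strongly log-concave with $c_t=c-\sqrt2t\kappa_2>0$. While its mean is in $[-1,1]$ and its variance $v_t$ is in $[\frac12,2]$, Fact 4 bounds its first six moments. The mean and variance then move at speed at most $K|\kappa|$, so for small $\kappa$ they stay in these ranges.

Put $\tau_t=1/v_t-c_t=\rho-\sqrt2\,\Xi_2(t\kappa)$. After standardization, $p_t$ satisfies the hypotheses of Lemma 3 with $\rho$ replaced by $\tau_tv_t\le2\tau_t$.

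The derivatives $\Xi'(t\kappa)$ and $\Xi''(t\kappa)$ are fixed smooth functions of the first six moments of $p_t$. These functions vanish at the moments of any Gaussian, because $\Xi$ is constant when $p$ is Gaussian. Comparing $p_t$ with $\mathcal N[p_t]$ through Lemma 3(a) yields
$$|\Xi'(t\kappa)|+|\Xi''(t\kappa)|\lesssim\tau_t+1/n .$$
In particular, $|\dot\tau_t|\lesssim(\tau_t+1/n)|\kappa|$. Grönwall's inequality gives $\tau_t+1/n\le2w$ for small $\kappa$, and Taylor's formula gives (10).

**The cavities.** Let $\theta=\theta(\xi)=(b,X)$, which is small by (4). In the variable $y$, the law $q_\lambda$ has covariance $\Sigma'=(I-\sqrt2X)^{-1}$ and mean $\Sigma'b$. The pair $\tilde\theta=(\Sigma'b,(\Sigma'-I)/\sqrt2)$ satisfies $|\tilde\theta-\theta|\le K|\theta|^2$.

Computing the marginal of $z_i$ shows that the $i$-th cavity equals the fixed-point cavity times $e^{\langle\kappa_i,\phi\rangle}$, where
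$$\kappa_i=\frac{P_i\tilde\theta}{1+\sqrt2(P_i\tilde\theta)_2}-\xi_i .$$
Put $\bar\kappa_i=P_i\theta-\xi_i$. By (4) and $w_i\le2$,
$$\max_i|\kappa_i|\le K\|\xi\|,\qquad\sum_iw_i|\kappa_i|^2\le K\|\xi\|^2,\qquad\sum_iw_i|\kappa_i-\bar\kappa_i|^2\le K\|\xi\|^4 .$$

**Conclusion.** The coordinates of $R(\lambda)-\lambda^*$ are $\Xi_i(\kappa_i)$, while $(\xi+J\xi)_i=(C_i-I)\bar\kappa_i$. By (10) and Lemma 3(b),
$$\|R(\lambda)-\lambda-J\xi\|^2\lesssim\sum_iw_i\big(|\kappa_i|^4+|\kappa_i-\bar\kappa_i|^2\big)\lesssim\|\xi\|^4 .$$
This also identifies $R'(\lambda^*)$. The bound $\|J\|\lesssim1$ follows from Lemma 3(b) and (4). ∎

### A.7 Proof of Lemma 5

Take $\delta_1=\min\{\delta/4,1/(2K)\}$, with $\delta$ and $K$ from Lemma 3. For $\operatorname{Re}\zeta\ge-\delta_1$, we have $\|(\zeta+C_i)^{-1}\|_{op}\le2K$.

Suppose that $(\zeta-J)\xi=u$, and put $\theta=\theta(\xi)$. Then
$$\xi_i=(\zeta+C_i)^{-1}\big[(C_i-I)P_i\theta+u_i\big],\tag{11}$$
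and hence
$$\theta-\sum_iP_i^\top(\zeta+C_i)^{-1}(C_i-I)P_i\theta=\sum_iP_i^\top(\zeta+C_i)^{-1}u_i.\tag{12}$$

Let $\chi$ be an eigenvalue of $C_i$. Lemma 3(c) and the inequality $\rho^2/w\ge\rho-w/4$ give
$$1-\frac1\chi\le t_i:=\Big(1-\frac{3\delta}4\Big)\rho_i+\frac\delta{4n}.$$
The real part of $\frac{\chi-1}{\zeta+\chi}$ is nonpositive if $\chi\le1$, and at most $\frac{1-1/\chi}{1-\delta_1}$ otherwise. In both cases it is at most $t_i/(1-\delta/4)$. By (2), $\sum_it_ie_ie_i^\top\preceq(1-\delta/2)I$.

Now take the real part of the Hermitian product of (12) with $\theta$. By (3), the left side is at least $\big(1-\frac{1-\delta/2}{1-\delta/4}\big)|\theta|^2\ge\frac\delta4|\theta|^2$. By (4), the right side is $O(|\theta|\,\|u\|)$. Thus $|\theta|\lesssim\|u\|$. Finally, (11), Lemma 3(b) and (4) give $\|\xi\|\lesssim\|u\|$. ∎

### A.8 Proof of Theorem 2

Choose $M_0\lesssim1$ with $M_0\ge\max\{1,\|J\|\}$. By Lemma 5, the boundary of $\{\operatorname{Re}\zeta\le-\delta_1,\ |\zeta|\le2M_0\}$ encloses the spectrum of $J$, and the resolvent is $\lesssim1$ on it. For $\alpha\le\delta_1/(4M_0^2)$, we have $|1+\alpha\zeta|^2\le1-\alpha\delta_1$ on this contour. Cauchy's formula gives
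$$\|(I+\alpha J)^k\|\le M_1e^{-\alpha\delta_1k/2},\qquad M_1\lesssim1 .$$

Define $\|\xi\|_\star=\sup_{k\ge0}e^{\alpha\delta_1k/2}\|(I+\alpha J)^k\xi\|$, so that $\|\xi\|\le\|\xi\|_\star\le M_1\|\xi\|$. The iterates are convex, so their cavities are proper. By Lemma 4, there is $M_2\lesssim1$ such that one sweep satisfies
$$\|\xi^+\|_\star\le\big(e^{-\alpha\delta_1/2}+\alpha M_2\|\xi\|_\star\big)\|\xi\|_\star\le(1-\alpha\delta_1/8)\|\xi\|_\star,$$
provided that $\|\xi\|_\star\le\min\{\varepsilon_0,\delta_1/(8M_2)\}$. This condition propagates by induction. Taking $\Gamma\lesssim1$ large enough finishes the proof. ∎

### A.9 Proof of Lemma 6

Drop the index $i$. By the Gibbs variational principle, the tilted law minimizes
$$\mathbb E\Big[\beta V(s')-h(s'-\mu)+(1-\rho)\frac{(s'-\mu)^2}{2\sigma^2}\Big]-\text{entropy}(s')$$
over the laws of $s'$. Fix $s\in\operatorname{dom}V$ and compare with the law of $(1-\epsilon)s'+\epsilon s$, whose entropy differs by $\log(1-\epsilon)$. Using convexity of $V$ and letting $\epsilon\to0$, we obtain
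$$0\le\beta\big(V(s)-\mathbb EV(s')\big)-h(s-\mu)-(1-\rho)+1 .$$
Jensen's inequality gives (6).

Since $m$ is the mode of $q_{\lambda^*}$, we have $\nabla W(m)+\sum_ih_ia_i=0$. Summing (6) and using (2) gives, for every $x$,
$$W(x)+\beta\sum_iV_i(\langle a_i,x\rangle)\ge W(m)+\beta\sum_iV_i(\mu_i)+\tfrac\gamma2|x-m|^2-d .$$
The choice $x=x^0$ gives the first consequence. For $\gamma=\beta$, the choice $x=\arg\min f$ gives the second. ∎

### A.10 Proof of Lemma 7

By Lemma 5, $J$ is invertible. The implicit function theorem and uniqueness show that $\lambda^*$ is differentiable. Its velocity has coordinates $\dot\xi=-J^{-1}u$, where $u$ denotes the coordinates of $\partial_\omega R$ at fixed $\lambda$. We claim that
$$\|u\|\lesssim\sqrt d,\qquad|u_i|\lesssim w_i\sqrt d.\tag{13}$$

*Widening.* Here $\partial_\omega W=\frac\gamma2|x-x^0|^2$. This perturbs $q_{\lambda^*}$ by the pair
$$\theta_W=-\big(\gamma L^\top(m-x^0),\ \gamma L^\top L/\sqrt2\big).$$
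By (2) and Lemma 6 with $\beta B=1$, we have $|\theta_W|^2\le2(d+1)+d/2$. Since $u_i=(C_i-I)P_i\theta_W$, claim (13) follows from Lemma 3(b) and (4).

*Cooling.* Multiplying $\gamma=\beta$ by $e^t$ raises $q_\lambda$, every cavity and every tilted law to the power $e^t$. With $\beta$ and the cavity taken at $t=0$, we therefore have
$$e^{-\beta R_i}\propto\mathcal N\big[p_i^{\,e^t}\big]^{e^{-t}}\big/\,\text{cavity}_i .$$
Differentiating at $t=0$ gives $u_i=\mathbb E_{p_i}[\phi\log p_i]+(0,1/\sqrt2)$. Lemma 3(b) gives $|u_i|\lesssim w_i$, and $\sum_iw_i\le d+1$ gives (13).

*The velocity.* By (13) and Lemma 5, $\|\dot\xi\|\lesssim\sqrt d$. Formula (11) with $\zeta=0$ also gives $|\dot\xi_i|\lesssim w_i\sqrt d$.

*The norm.* The total perturbation of $q_{\lambda^*}$ is $\theta(\dot\xi)+\theta_W$ during widening and $\theta(\dot\xi)-(0,I/\sqrt2)$ during cooling. Both have size $\lesssim\sqrt d$. Hence $|\dot\mu_i|/\sigma_i$ and $|\dot\sigma_i|/\sigma_i$ are $\lesssim\sqrt d$. Moreover,
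$$\dot w_i=-\sqrt2\,\dot\xi_{i,2}+\rho_i\big(2\dot\sigma_i/\sigma_i+\dot\beta/\beta\big),$$
so $|\dot w_i|\lesssim w_i\sqrt d$. The second assertion follows by differentiating
$$\|\Delta\|_\omega^2=\beta^2\sum_i\frac{\sigma_i^2\Delta_i'(\mu_i)^2+\sigma_i^4(\Delta_i'')^2/2}{w_i}.\qquad∎$$

### A.11 Proof of Theorem 3 and Corollary 2

**Initialization.** Consider the fixed point for $(\gamma,\beta)=(\gamma_0,1/B)$. By (2), $\sigma_i\le\gamma_0^{-1/2}$. By Lemma 6, $|\mu_i-\langle a_i,x^0\rangle|\le r/4$ when $K_0$ is large.

By Assumption 2 and convexity, $\beta V_i$ is $(4/r)$-Lipschitz on $[\mu_i-r/4,\mu_i+r/4]$. Applying (6) at the two endpoints gives $|h_i|\le8/r$.

To bound $\rho_i$, put $Z=r/(4\sigma_i)$ and $g(z)=z(1-|z|/Z)_+$. Then $g'\ge1-2|z|/Z$. Integration by parts under the tilted law gives
$$1-\frac2Z\le\mathbb Eg'=(1-\rho_i)\,\mathbb E[zg]+\sigma_i\,\mathbb E\big[g\,(\beta V_i'-h_i)\big]\le1-\rho_i+\frac{12\sigma_i}r .$$
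Thus $\rho_i\le20\sigma_i/r$. The point $\lambda=0$ has coordinates $\xi_i=(h_i\sigma_i,\rho_i/\sqrt2)$, and $w_i\ge1/n$. Therefore, for large $K_0$,
$$\|0-\lambda^*\|^2\le\frac{Kn^2}{r^2\gamma_0}\le\frac K\Lambda\le\frac1{(4\Gamma)^2}.$$

**Tracking.** Suppose that the error is at most $1/(4\Gamma)$ before a parameter change. By Lemma 7 and the choice of $\eta$, for large $K_0$ the change alters the local norm by a factor of at most $2$. It also moves the fixed point by at most $1/(4\Gamma)$ in the new norm. The new error is thus at most $1/\Gamma$. By Theorem 2, the next $\lceil\Lambda^2\rceil$ sweeps multiply it by at most $\Gamma e^{-\Lambda/\Gamma}\le1/4$, which restores the bound.

**Counting.** There are at most $2+\eta^{-1}\log(\gamma_0B^2)$ parameter changes. In Step 4, the error decays like $e^{-k/(\Lambda\Gamma)}$ by Theorem 2. For small $\xi$, we have $\mathrm{KL}(q_\lambda\|q^*)\le K|\theta(\xi)|^2\le2K\|\xi\|^2$. This proves Theorem 3. ∎

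**Proof of Corollary 2.** The analysis of cooling did not use $\beta\le1$. Within the stated number of sweeps, we therefore reach $|\theta(\xi)|\le1/(Kn)$ at $\beta=(d+1)/\varepsilon$, for any chosen constant $K$.

Let $z_i'=\langle a_i,m'-m\rangle/\sigma_i$, so that $|z_i'|=O(|\theta(\xi)|)$. Write $p_i$ for the standardized tilted density at the fixed point. Using $\beta m+\sum_ih_ia_i=0$, we get
$$\beta\big(f(m')-f(m)\big)\le\tfrac\beta2|m'-m|^2+\sum_i\big[\log p_i(0)-\log p_i(z_i')\big].$$
The first term is $O(|\theta(\xi)|^2)$ by (2). Each summand is at most $O(|z_i'|)$, by Fact 4 and concavity of $\log p_i$. The right side is thus at most $1$. With Lemma 6, $f(m')-\min f\le(d+1)/\beta=\varepsilon$. ∎
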